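\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{mathtools}
\newcommand{\qedwhite}{\hfill\ensuremath{\Box}}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Deception at a Distance in Network Games via Adaptive Nash Seeking Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Deception at a Distance in Network Games}
\institute{}
\maketitle

\begin{abstract}
In model-free Nash equilibrium seeking (NES), a deceiver corrupts the gradient estimates of other players by shaping its own action. In games with real-valued actions, known mechanisms bias only those players whose costs depend on that action. We show that honest players relay deception through the interaction graph, and we determine how far it travels. We consider sinusoidal NES with in-phase, nonresonant probing signals whose amplitude and frequency scales satisfy $a\to0$ and $a\omega\to\infty$. Take a linear-demand oligopoly on any connected network, with positive sales when all firms price at cost. One firm can hold this market at a given profile with positive markups and sales if and only if $a(a\omega)^{r-1}\to0$, where $r$ is the largest distance from it to a firm that is not best responding. The smallest price oscillation that does so has order exactly $a(a\omega)^{r-1}$. For $a=\omega^{-\alpha}$, the radius of deception is therefore $1/(1-\alpha)$. Given suitable set points and gains, the deceiver needs only noise-free measurements of its own profit, from which it recovers the relay paths and the victims' frequencies. The lower bound holds in every smooth game. With action measurements, the construction extends to smooth games whose externalities do not vanish along the relay paths and whose remaining players satisfy diagonal dominance.

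\keywords{Nash equilibrium seeking \and Deception \and Oligopoly \and Network games.}
\end{abstract}

\section{Introduction}
\subsection{Motivation}
Many multi-agent systems are run by agents that do not know their own cost functions and must learn by experiment. In the Nash equilibrium seeking (NES) dynamics of \cite{FKB}, each player adds a small sinusoid to its action and estimates a gradient by correlating its measured cost with that sinusoid. It was discovered in \cite{TJCKP} that this estimate can be corrupted. If player $j$ copies the sinusoid of player $i$ into its own action with gain $\delta$, then player $i$ follows $\nabla_iJ_i+\delta\nabla_jJ_i$ in place of $\nabla_iJ_i$, and play settles at a \emph{deceptive} equilibrium. This idea has since been developed for oligopolies \cite{TKP}, stochastic exploration \cite{TKPs}, bandit learners with noisy leaks \cite{TAP}, and games on manifolds \cite{AKP}.

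All of these works give the deceiver privileged information about the victim's exploration. Moreover, for Euclidean actions the induced bias is proportional to the externality $\nabla_jJ_i$. A player who does not interact with the deceiver may still change its action, but only by responding correctly to its neighbors. This suggests that a sparse network confines deception to one neighborhood. The oligopoly study \cite{TKP} asks how the interaction graph affects deception, and it notes that the attainable outcomes are hard to compute in general. In this paper, we take up both questions for one deceiver that may use any signal. The answer is not visible in the averaged dynamics, because it comes from the small oscillations that averaging discards.

\subsection{Our Contributions}
Let $a$ and $\omega$ be the amplitude and frequency scales of the NES dynamics, with $a$ and $1/(a\omega)$ small. We show that deception at graph distance $d$ is governed by the quantity
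\[
\beta_d=a(a\omega)^{d-1}.
\]
First, in every smooth game and along bounded solutions, a deceiver oscillating with amplitude $B$ biases a player at distance $d$ by at most $\cO(B/\beta_d)$, beyond the usual averaging error (Theorem~\ref{thm:limit}). Second, amplitude $\cO(\beta_r)$ is enough to steer \emph{all} players within distance $r$ to independently prescribed actions (Theorem~\ref{thm:general}). This requires small $\beta_r$, nonresonant frequencies, nonvanishing externalities along shortest paths, and diagonal dominance for the remaining players. Third, in a network oligopoly and for targets with positive markups and sales, the deceiver can do this while measuring only its own profit, without noise (Theorem~\ref{thm:profit}). It needs set points and gains, but it finds the frequencies and the paths by itself. Under these hypotheses, the results characterize the attainable profiles exactly (Corollary~\ref{cor:main}).

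In the order of limits used in \cite{TJCKP,TKP}, where $\omega\to\infty$ with $a$ fixed, Theorem~\ref{thm:limit} confirms that only neighbors can be deceived. Relays become effective once $a^2\omega$ is small, a range in which honest learning still works. For small enough $a$, they reach the whole network.

Steering by sinusoids with matched frequencies is a classical technique \cite{MS,Liu}, and its link with extremum seeking is developed in \cite{DSEJ}. The closest use of it is \cite{MGE}, where Lie brackets along directed paths carry information between cooperating agents whose inputs are all designed for that purpose. Here only one input is free, and the relays run an unmodified learning rule. Our upper bound on influence uses the iteration familiar from finite propagation estimates \cite{LR}, together with a standard time-reversal argument.

\section{System Model and Network Oligopoly Formulation}
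This section introduces the games, the learning dynamics, and the deceiver's signals.

\subsection{NES on a Network}
The players are $0,1,\dots,N$. Player $i$ chooses $x_i\in\R$ and has a smooth cost $J_i:\R^{N+1}\to\R$. We write $\nabla_j=\partial/\partial x_j$ and use $\|\cdot\|$ for the maximum norm. Player $0$ is the \emph{deceiver} and may use any measurable, locally bounded signal $x_0(t)$. The \emph{oblivious} players $i\in[N]=\{1,\dots,N\}$ run the dynamics of \cite{FKB}, in the in-phase form used in \cite{TKP}:
\begin{equation}\label{nes}
x_i=u_i+a_i\sin(\omega_it),\qquad \dot u_i=-\frac{2k_i}{a_i}J_i(x)\sin(\omega_it).
\end{equation}
Here $a_i=a\bar a_i$ and $\omega_i=\omega n_i$. The numbers $k_i,\bar a_i>0$ and the distinct positive integers $n_i$ are fixed, and $(a,\omega)$ is called the \emph{tuning}. We set
\begin{equation}\label{scales}
\epsilon=\frac1{a\omega},\qquad \beta_d=a\epsilon^{1-d},\qquad h=\frac{2\pi}{\omega}=2\pi\epsilon a=2\pi\epsilon^d\beta_d .
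\end{equation}
We always take $a,\epsilon\le1$, so $a=\beta_1\le\beta_2\le\cdots$. A \emph{period} is the interval between two consecutive multiples of $h$. In the time $\tau=\omega t$ it has length $2\pi$, and \eqref{nes} becomes
\begin{equation}\label{nestau}
x_i=u_i+a\bar a_i\sin(n_i\tau),\qquad \frac{du_i}{d\tau}=-\epsilon\kappa_iJ_i(x)\sin(n_i\tau),\qquad \kappa_i=\frac{2k_i}{\bar a_i}.
\end{equation}
The constants $c,C>0$ and those implied by $\cO(\cdot)$ may change from line to line, but never depend on the tuning.

The \emph{interaction graph} has an arc $j\to i$, for $j\ne i$, if $J_i$ depends on $x_j$. We assume that every player $i$ is reachable from $0$, and denote its distance from $0$ by $d_i$. A \emph{shortest path} to $i$ is a sequence $p=(p_1,\dots,p_d)$ with $0=p_0\to p_1\to\dots\to p_d=i$ and $d=d_i$. Since $d_{p_l}=l$, a shortest path is determined by its set of vertices.

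Our main example is the \emph{network oligopoly}, in which $x_i$ is a price, $m_i$ is a marginal cost, and
\begin{equation}\label{olig}
J_i(x)=-(x_i-m_i)s_i(x),\qquad s_i(x)=S_i+\sum_{j\ne i}G_{ij}(x_j-x_i).
\end{equation}
The weights $G_{ij}=G_{ji}\ge0$ define a connected graph. We require $s_i(m)>0$ for $i\in[N]$, so that these firms have customers when everyone prices at cost. The demand system of \cite{FKB,TKP} is the complete graph with $G_{ij}=R_{\|}/(R_iR_j)$ and $S_i=R_{\|}S_d/R_i$. With $q_i=\sum_{j\ne i}G_{ij}>0$, we have for $j\neq i$
\begin{equation}\label{derivs}
\nabla_jJ_i=-G_{ij}(x_i-m_i),\qquad \nabla_i^2J_i=2q_i,\qquad \nabla_j\nabla_iJ_i=-G_{ij}.
\end{equation}
In particular, firm $i$ is best responding exactly when $\nabla_iJ_i=0$. The profiles with positive markups and sales form the open convex set
\[
\cP=\{x:\ x_i>m_i\text{ for }0\le i\le N,\quad s_i(x)>0\text{ for }i\in[N]\}.
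\]

\subsection{Relayed Deception}
Attainability in \cite{TJCKP,TKP} concerns payoffs under one specific mechanism. The following notion concerns entire profiles and allows every mechanism.

\begin{definition}\label{def:att}
Fix $u(0)$ and a sequence of tunings with $a\to0$ and $\epsilon\to0$. A profile $x^*$ is attainable if the deceiver has a signal for each tuning such that $\limsup_{t\to\infty}\|x(t)-x^*\|$ tends to zero along the sequence. The amplitude of a bounded signal is $\frac12(\limsup_{t}x_0(t)-\liminf_{t}x_0(t))$. The depth of $x^*$ is the largest $d_i$ among the players $i\in[N]$ with $\nabla_iJ_i(x^*)\ne0$, or $1$ if there is no such player.
\end{definition}

Given an integer $r\ge1$, the \emph{victims} are the players in $\cV=\{i\in[N]:d_i\le r\}$, and the other oblivious players are \emph{outsiders}. The relevant small parameter is
\[
\eta=\epsilon+\beta_r .
\]
For each victim $i$, choose a shortest path $p^i$ to $i$, and let $\Omega_i$ be the sum of the integers $n_j$ along it. Our deceiver plays
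\begin{equation}\label{tones}
x_0=x_0^*+\sum_{i\in\cV}\theta_i\sin(\Omega_i\tau),
\end{equation}
where $\theta$ is constant on each period. A period is \emph{silent} if $\theta=0$. For $r=1$, the tones in \eqref{tones} are the copied sinusoids of \cite{TJCKP,TKP}. To keep the tones from interfering, we use the following condition, which excludes finitely many hyperplanes of vectors $n=(n_1,\dots,n_N)$.

\begin{assumption}\label{as:res}
$v\cdot n\ne0$ for all $v\in\Z^N$ with $0<|v|_1\le4r+1$.
\end{assumption}

In particular, the map $v\mapsto v\cdot n$ is injective on $\{v\in\Z^N:|v|_1\le2r\}$.

\section{Main Results}
\subsection{Limits of Deception}
We begin with the effect of an arbitrary signal over one period. For a shortest path $p$ of length $d$, define its gain and its kernel by
\begin{align*}
W_p(y)&=\prod_{l=1}^d\bigl(-\kappa_{p_l}\nabla_{p_{l-1}}J_{p_l}(y)\bigr),\\
\psi_p(\sigma_1)&=\int_{\sigma_1\le\sigma_2\le\dots\le\sigma_d\le2\pi}\ \prod_{l=1}^d\sin(n_{p_l}\sigma_l)\,d\sigma_2\cdots d\sigma_d ,
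\end{align*}
where $\psi_p(\sigma)=\sin(n_{p_1}\sigma)$ if $d=1$.

\begin{lemma}\label{lem:period}
Let $y$ range over a compact set and $B\ge0$ over a bounded set. Suppose that $u_i(0)=y_i$ for $i\in[N]$ and that $x_0=y_0+\xi(\tau)$ with $|\xi|\le B$. For small $a$ and $\epsilon$, uniformly in $\xi$,
\begin{align}
u_i(2\pi)-y_i={}&-hk_i\bigl[\nabla_iJ_i(y)+\cO(a+\epsilon)\bigr]\notag\\
&+\epsilon^{d_i}\Bigl[\sum_pW_p(y)\int_0^{2\pi}\psi_p\,\xi\,d\tau+\cO\bigl(B(a+\epsilon+B)\bigr)\Bigr],\label{period}
\end{align}
where $p$ runs over the shortest paths to $i$.
\end{lemma}
\begin{proof}
For small $\epsilon$, the solution exists on $[0,2\pi]$ and satisfies $u_i=y_i+\cO(\epsilon)$.

First let $\xi=0$, and regard $a$ and $\epsilon$ in \eqref{nestau} as independent real parameters. The increment $\Phi_i=u_i(2\pi)-y_i$ is smooth in $(y,a,\epsilon)$ and vanishes for $\epsilon=0$. It also vanishes for $a=0$. Indeed, $u(\tau)$ and $u(2\pi-\tau)$ then solve the same equation and agree at $\tau=\pi$, so $u(2\pi)=u(0)$. Hence $\Phi_i$ is $\epsilon a$ times a smooth function, whose value at $a=\epsilon=0$ is
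\[
\partial_a\partial_\epsilon\Phi_i=-\kappa_i\sum_{j\in[N]}\bar a_j\nabla_jJ_i(y)\int_0^{2\pi}\sin(n_j\tau)\sin(n_i\tau)\,d\tau=-2\pi k_i\nabla_iJ_i(y).
\]
This gives the first line of \eqref{period}.

Now let $\Delta_j(\tau)$ be the change in $x_j(\tau)$ caused by $\xi$, so that $\Delta_0=\xi$. The cost $J_i$ depends only on players $j$ with $d_j\ge d_i-1$. By the mean value theorem,
\begin{equation}\label{delta}
\Delta_i(\tau)=-\epsilon\kappa_i\int_0^\tau\sin(n_i\sigma)\sum_{j:\,d_j\ge d_i-1}\bigl[\nabla_jJ_i(y)+\cO(a+\epsilon+B)\bigr]\Delta_j(\sigma)\,d\sigma .
\end{equation}
Let $E_d$ be the supremum of $|\Delta_j(\tau)|$ over the period and over all $j$ with $d_j\ge d$. Then $E_d\le C\epsilon E_{d-1}$ for $d\ge1$, and $E_0\le\max\{B,E_1\}$. Thus $E_d\le(C\epsilon)^dB$ once $C\epsilon<1$. The terms of \eqref{delta} with $d_j\ge d_i$ therefore contribute $\cO(\epsilon^{d_i+1}B)$. Applying induction on $d=d_i$ to the remaining terms gives
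\[
\frac{\Delta_i(\tau)}{\epsilon^{d}}=\sum_pW_p(y)\int_{0\le\sigma_1\le\dots\le\sigma_d\le\tau}\xi(\sigma_1)\prod_{l=1}^d\sin(n_{p_l}\sigma_l)\,d\sigma+\cO\bigl(B(a+\epsilon+B)\bigr).
\]
Setting $\tau=2\pi$ gives the second line of \eqref{period}.\qedwhite
\end{proof}

Thus learning moves a player by an amount of order $\epsilon a$ per period, whatever the relative size of $a$ and $\epsilon$. The deceiver moves it by $\cO(B\epsilon^{d_i})$. Comparing the two yields our first theorem, which does not need Assumption~\ref{as:res}.

\begin{theorem}\label{thm:limit}
For each compact box $K\subset\R^{N+1}$ there is $C$ such that the following holds for small $a$ and $\epsilon$. If the deceiver's signal has amplitude $B$ and $x(t)\in K$ for all large $t$, then
\begin{equation}\label{limit}
\limsup_{T\to\infty}\Bigl|\frac1T\int_0^T\nabla_iJ_i(x(t))\,dt\Bigr|\le C\Bigl(a+\epsilon+\frac{B}{\beta_{d_i}}\Bigr),\qquad i\in[N].
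\end{equation}
\end{theorem}
\begin{proof}
Let $y_0$ be the midpoint of $\liminf x_0$ and $\limsup x_0$, and let $B<B'\le B+1$. On every late period, Lemma~\ref{lem:period} applies with the bound $B'$. By \eqref{scales}, the increment of $u_i$ is
\[
-hk_i\bigl[\nabla_iJ_i(y)+\cO(a+\epsilon+B'/\beta_{d_i})\bigr].
\]
During the period, $\nabla_iJ_i(x(t))-\nabla_iJ_i(y)$ is $\cO(a+\epsilon)$ if $d_i\ge2$, and $\cO(a+\epsilon+B')$ if $d_i=1$. Since $\beta_1\le1$, we may replace $\nabla_iJ_i(y)$ by the mean of $\nabla_iJ_i(x(t))$ over the period. The increments have bounded partial sums. Summing them, dividing by the elapsed time, and letting $B'\downarrow B$ proves \eqref{limit}.\qedwhite
\end{proof}

\subsection{Stability}
We next show that the order of magnitude in \eqref{limit} is achieved for all victims at once. We use the following condition on the game and the target $x^*$.

\begin{assumption}\label{as:game}
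There is a product of open intervals $\cX\ni x^*$, whose factor is $\R$ for each outsider, on which:
\begin{enumerate}
\item[(a)] $W_{p^i}\ne0$ for every victim $i$;
\item[(b)] $\nabla_i^2J_i>\sum_{j\ne i}|\nabla_j\nabla_iJ_i|$ for every outsider $i$.
\end{enumerate}
\end{assumption}

Condition (a) says that the externalities along the chosen paths do not vanish. Condition (b) is diagonal dominance, as in \cite{FKB}. No convexity or stability is required of the victims.

A \emph{cycle} consists of one period of \eqref{tones} with
\begin{equation}\label{theta}
\theta_i=\gamma_{d_i}\,\beta_r\,\sgn(W_{p^i})\,b_i,\qquad b_i\in\{-1,1\},
\end{equation}
possibly preceded by one silent period. Here $\gamma_1,\dots,\gamma_r>0$ are gains, and $b_i$ is the direction in which victim $i$ is to be moved. We put $\sgn0=1$. We write $y$ and $y^+$ for the action profiles at the start and the end of a cycle. All sinusoids vanish at these times.

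\begin{lemma}\label{lem:cycle}
Let Assumption~\ref{as:res} hold, and let $K\subset\{y:y_0=x_0^*\}$ be a compact convex set on which (a) and (b) hold. There are gains $\gamma_1,\dots,\gamma_r$ such that, for small $\eta$ and all $y\in K$:
\begin{enumerate}
\item[(i)] For every choice of directions, $h\le b_i(y_i^+-y_i)\le C\eta$ for all $i\in\cV$.
\item[(ii)] Fix $C_1\ge0$. Let $\bar x\in K$ have depth at most $r$, and put $e=y-\bar x$ and $e^+=y^+-\bar x$. If $b_i=-\sgn e_i$ whenever $|e_i|>\frac12\|e\|+C_1\eta$, then, uniformly in $\bar x$,
\begin{equation}\label{contract}
\|e^+\|\le\max\{(1-ch)\|e\|,\ C\eta\}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
The kernel $\psi_p$ is obtained from $\sin(n_{p_d}\sigma)$ by alternately applying $\int_\sigma^{2\pi}$ and multiplying by $\sin(n_{p_l}\sigma)$, for $l=d-1,\dots,1$. We have $\int_\sigma^{2\pi}\sin(\nu s)\,ds=(\cos\nu\sigma-1)/\nu$ for integers $\nu\ne0$. Hence $\psi_p$ is a sine polynomial with frequencies $v\cdot n$, where $v\in\{0,\pm1\}^N$ is supported on $p$. Writing
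\begin{equation}\label{tail}
\nu_l=n_{p_l}+\dots+n_{p_d},
\end{equation}
its highest frequency is $\nu_1$, with the positive coefficient $\prod_{l=2}^d(2\nu_l)^{-1}$.

For $i,j\in\cV$, let $M_{ij}(y)=\sum_pW_p(y)\int_0^{2\pi}\psi_p\sin(\Omega_j\tau)\,d\tau$, summed over the shortest paths to $i$. By Assumption~\ref{as:res}, a term is nonzero only if every vertex of $p^j$ lies on $p$. If $d_j\ge d_i$, this forces $p=p^j$ and $j=i$. Thus $M_{ij}=0$ for $j\ne i$ with $d_j\ge d_i$, and $M_{ii}$ is a positive constant times $W_{p^i}$.

Let $\lambda\in\{1,2\}$ be the number of periods in the cycle. A silent period changes the state by $\cO(h)$. Lemma~\ref{lem:period} with $B=\cO(\beta_r)$ therefore gives, for $i\in\cV$,
\[
\frac{y_i^+-y_i}{\epsilon^{d_i}\beta_r}=|M_{ii}(y)|\gamma_{d_i}b_i+\sum_{j\in\cV:\,d_j<d_i}M_{ij}(y)\frac{\theta_j}{\beta_r}-2\pi\lambda k_i\frac{\beta_{d_i}}{\beta_r}\nabla_iJ_i(y)+\cO(\eta).
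\]
On $K$, the coefficient $|M_{ii}|$ is bounded away from zero. The second and third terms are bounded in terms of $K$ and $\gamma_1,\dots,\gamma_{d_i-1}$. Choose $\gamma_1,\gamma_2,\dots$ in this order so that the first term exceeds those two together by at least $2\pi+1$ in absolute value. For small $\eta$ we obtain $b_i(y_i^+-y_i)\ge2\pi\epsilon^{d_i}\beta_r\ge h$. The upper bound in (i) follows from the same formula.

For (ii), consider first an outsider $i$. The tones contribute $\cO(\epsilon^{r+1}\beta_r)=\cO(h\epsilon)$ to its increment. Since $\nabla_iJ_i(\bar x)=0$,
\[
e_i^+=e_i-\lambda hk_i\sum_jH_{ij}e_j+\cO(h\eta),\qquad H_{ij}=\int_0^1\nabla_j\nabla_iJ_i(\bar x+se)\,ds .
\]
By (b) and compactness, $H_{ii}-\sum_{j\ne i}|H_{ij}|$ is bounded below by a positive constant. For small $h$ this gives
\begin{equation}\label{outsider}
|e_i^+|\le(1-2ch)\|e\|+Ch\eta\le\max\{(1-ch)\|e\|,\ C'\eta\}.
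\end{equation}
For a victim with $b_i=-\sgn e_i$, part (i) gives $|e_i^+|\le\max\{\|e\|-h,C\eta\}$. As $K$ is bounded, $\|e\|-h\le(1-ch)\|e\|$ for small $c$. For any other victim, $|e_i^+|\le\frac12\|e\|+C\eta\le\max\{\frac34\|e\|,3C\eta\}$. These three cases prove \eqref{contract}.\qedwhite
\end{proof}

A deceiver that knows the frequencies $\Omega_i$ and the signs of the path gains thus needs only one bit of feedback per victim and period.

\begin{theorem}\label{thm:general}
Let $x^*$ have depth at most $r$, and let Assumptions~\ref{as:res} and~\ref{as:game} hold. Let $(x_0^*,u(0))$ range over a compact set $K_0\subset\cX$. Then there are $\gamma_1,\dots,\gamma_r,\eta^*,c,C>0$ such that, for every tuning with $\eta\le\eta^*$, one-period cycles with $b_i=-\sgn(y_i-x_i^*)$ give
\begin{equation}\label{conv}
\|x(t)-x^*\|\le C\exp(-ct)+C\eta,\qquad |x_0(t)-x_0^*|\le C\beta_r,\qquad t\ge0 .
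\end{equation}
\end{theorem}
\begin{proof}
Let $R=1+\max_{y\in K_0}\|y-x^*\|$, and form a compact box $K\subset\cX$ as follows. Its factor for player $0$ is $\{x_0^*\}$. For an outsider $i$, it is $[x_i^*-R,x_i^*+R]$. For a victim $i$, it is an interval whose interior contains $x_i^*$ and the projection of $K_0$. Apply Lemma~\ref{lem:cycle} with $\bar x=x^*$.

Suppose that $y\in K$ and $\|e\|\le R$. By (i), each victim moves toward $x_i^*$ and overshoots it by at most $C\eta$. By (ii), $\|e^+\|\le R$ for small $\eta$. Hence $y^+\in K$, and the lemma applies to every cycle. After $j$ cycles, $\|e\|\le\max\{(1-ch)^jR,C\eta\}$. Within a cycle, $\|x(t)-y\|\le C\eta$. This proves the first bound, and the second follows from \eqref{theta}.\qedwhite
\end{proof}

\subsection{Deception from Profit Measurements}
We now specialize to the network oligopoly and let the deceiver observe only $J_0$. The players that carry its tones outward also carry the oscillations of distant firms back to it. For a silent period and a nonzero integer $\nu$, the deceiver can compute
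\[
F(\nu)=\frac1\pi\int_0^{2\pi}J_0(x(\tau))\cos(\nu\tau)\,d\tau .
\]

\begin{lemma}\label{lem:listen}
Let Assumption~\ref{as:res} hold, and let a silent period start at a profile $y$ in a compact subset of $\cP$. For small $\eta$ and $1\le d\le r$:
\begin{enumerate}
\item[(i)] $F(\nu)=\cO(\epsilon^d\eta)$, uniformly over all $\nu$ that are not of the form $v\cdot n$ with $v\in\Z^N$ and $|v|_1\le d$.
\item[(ii)] Let $v\in\{0,\pm1\}^N$ be supported on exactly $d$ firms, one of which is at distance at least $d$. If these firms are the vertices of a shortest path, then $|F(v\cdot n)|\ge c\epsilon^d$. Otherwise, $F(v\cdot n)=\cO(\epsilon^d\eta)$.
\item[(iii)] For $i\in\cV$, with $\nu_l$ given by \eqref{tail} for the path $p^i$,
\begin{equation}\label{ratio}
\rho_i:=\frac{F(\Omega_i+n_i)}{\epsilon F(\Omega_i)}=\Gamma_i\nabla_iJ_i(y)+\cO(\eta),\qquad \Gamma_i=\frac{\kappa_i}{4n_i}\prod_{l=1}^{d_i-1}\frac{\nu_l}{\nu_l+n_i}.
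\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: reduction to $a=0$.} Parametrize the solutions of \eqref{nestau} by $a$, $\epsilon$ and the mid-period state $z=(y_0,u(\pi))=y+\cO(\epsilon)$. By uniqueness, $u(2\pi-\tau;a)=u(\tau;-a)$. For fixed $x_0$, the cost $J_0$ is affine in the other prices, and the probing sinusoids are orthogonal to $\cos(\nu\tau)$. Therefore
\[
F(\nu)=\frac1\pi\sum_{j\in[N]}\nabla_jJ_0(z)\int_0^{2\pi}\bar u_j\cos(\nu\tau)\,d\tau,\qquad \bar u=\frac{u(\tau;a)+u(\tau;-a)}2 .
\]
The function $\bar u$ is smooth, even in $a$, and independent of $a$ when $\epsilon=0$. Let $F^0$ denote $F$ at $a=0$, with the same $z$ and $\epsilon$. Then, uniformly in $\nu$,
\[
F(\nu)-F^0(\nu)=\cO(\epsilon a^2)=\cO(\epsilon^{2r-1}\beta_r^2).
\]
This is always $\cO(\epsilon^r\eta)$, and it is $\cO(\epsilon^{r+1}\eta)$ if $r\ge2$.

For $r=1$, we need the latter bound at $\nu=2n_i$. Since the costs are quadratic, the nonzero frequencies in the coefficient of $\epsilon$ in $\bar u_j$ are signed sums of one or three of the integers $n_l$. None of these equals $2n_i$. Such an equality would be a relation $v\cdot n=0$ with $|v|_1\le5$ and $\sum_lv_l$ odd, which Assumption~\ref{as:res} excludes. So $F(2n_i)$ is $\epsilon^2$ times a smooth function of $(z,a,\epsilon)$, and $F(2n_i)-F^0(2n_i)=\cO(\epsilon^2a)=\cO(\epsilon^2\eta)$. It now suffices to prove the lemma for $F^0$.

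\emph{Step 2: expansion in $\epsilon$.} Set $a=0$. Let $u_j^{(\ell)}$ and $J_j^{(\ell)}$ be the Taylor coefficients of $\epsilon^\ell$ in $u_j(\tau)$ and $J_j(x(\tau))$. For $\ell\ge1$,
\begin{equation}\label{taylor}
u_j^{(\ell)}(\tau)=-\kappa_j\int_\pi^\tau\sin(n_j\sigma)\,J_j^{(\ell-1)}(\sigma)\,d\sigma .
\end{equation}
By induction, $u_j^{(\ell)}$ and $J_j^{(\ell)}$ are cosine polynomials with frequencies $v\cdot n$, $|v|_1\le\ell$. This proves (i).

For $1\le|v|_1=\ell\le r+1$, let $A_j(v)$ be the coefficient of $\exp(\mathrm i(v\cdot n)\tau)$ in $u_j^{(\ell)}$. By Assumption~\ref{as:res}, this frequency does not occur at lower orders, so
\begin{equation}\label{F0}
F^0(v\cdot n)=2\epsilon^{\ell}\sum_{j\in[N]}\nabla_jJ_0(z)A_j(v)+\cO(\epsilon^{\ell+1}).
\end{equation}
Let $\one_j$ be the $j$-th unit vector. In \eqref{taylor}, the coefficient $A_j(v)$ can arise only from the frequencies $(v\pm\one_j)\cdot n$ in $J_j^{(\ell-1)}$. By Assumption~\ref{as:res}, such a frequency is absent if $|v\pm\one_j|_1=\ell+1$. Hence $A_j(v)=0$ if $v_j=0$. If $v_j\ne0$, only $v'=v-\sgn(v_j)\one_j$ contributes, and we claim that
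\begin{equation}\label{rec}
A_j(v)=\frac{\sgn(v_j)\kappa_j}{2\,v\cdot n}\times
\begin{dcases}
J_j(z),& v'=0,\\
\sum_{l\in[N]}\nabla_lJ_j(z)A_l(v'),& v'\ne0,\text{ and }v'_j=0\text{ or }|v'|_1=1.
\end{dcases}
\end{equation}
These are the contributions of the constant and linear parts of $J_j$ at $z$. Every quadratic monomial of $J_j$ contains $x_j$. The quadratic part therefore contributes only products $A_j(v'')A_l(v''')$ with $v'',v'''\ne0$, $v''+v'''=v'$ and $|v''|_1+|v'''|_1=|v'|_1$. There are no such products if $|v'|_1=1$. If $v'_j=0$, then $v''_j=0$ and they vanish. This proves \eqref{rec}.

\emph{Step 3: evaluation.} For $v$ as in (ii), iterate \eqref{rec}. The sum in \eqref{F0} becomes a sum over the orderings $(p_1,\dots,p_d)$ of the support of $v$, and each term is a nonzero constant times
\[
J_{p_d}(z)\prod_{l=1}^d\nabla_{p_l}J_{p_{l-1}}(z),\qquad p_0=0 .
\]
A term vanishes unless its ordering is a path from $0$. Such a path contains a firm at distance at least $d$, so it is a shortest path, and there is at most one. If there is one, its term is nonzero on $\cP$ by \eqref{olig} and \eqref{derivs}. This proves (ii).

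For (iii), put $p=p^i$ and $d=d_i$. Apply \eqref{rec} to $v=\sum_l\one_{p_l}$ and to $v+\one_i$. The graph is undirected, so $p_{l+1}$ is the only later vertex of $p$ adjacent to $p_l$, for $0\le l<d$. Both recursions therefore follow $p$. At the vertex $p_l$ with $1\le l<d$, their denominators are $2\nu_l$ and $2(\nu_l+n_i)$, respectively. They end with $A_i(\one_i)$ and
\[
A_i(2\,\one_i)=\frac{\kappa_i}{4n_i}\nabla_iJ_i(z)A_i(\one_i).
\]
Hence $F(\Omega_i)=\epsilon^d[w+\cO(\eta)]$ and $F(\Omega_i+n_i)=\epsilon^{d+1}[w\Gamma_i\nabla_iJ_i(z)+\cO(\eta)]$, where $|w|\ge c$ by (ii). Dividing gives \eqref{ratio}.\qedwhite
\end{proof}

By \eqref{ratio}, the ratio of two spectral lines in the deceiver's profit reveals the gradient of a distant firm. The spectrum also reveals the frequencies. Call a nonzero integer $\nu$ \emph{audible at level $d$} if $|F(\nu)|>\epsilon^d\sqrt\eta$. Let $\cL_0$ contain only the empty tuple. For $d\ge1$, let $\cL_d$ consist of the tuples $(f_1,\dots,f_d)$ such that:
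\begin{itemize}
\item $(f_1,\dots,f_{d-1})\in\cL_{d-1}$;
\item $f_d$ is a positive integer that occurs in no tuple of $\cL_1,\dots,\cL_{d-1}$;
\item all the numbers $f_d\pm f_1\pm\dots\pm f_{d-1}$ are audible at level $d$.
\end{itemize}

\begin{lemma}\label{lem:find}
Under the hypotheses of Lemma~\ref{lem:listen}, for small $\eta$ and $d\le r$, the list $\cL_d$ consists exactly of the tuples $(n_{p_1},\dots,n_{p_d})$ with $p$ a shortest path of length $d$.
\end{lemma}
\begin{proof}
We use induction on $d$. Every such tuple belongs to $\cL_d$ by Lemma~\ref{lem:listen}(ii). Conversely, let $(n_{p_1},\dots,n_{p_{d-1}},f)\in\cL_d$. For each vector $v=\pm\one_{p_1}\pm\dots\pm\one_{p_{d-1}}$, Lemma~\ref{lem:listen}(i) gives $w\in\Z^N$ with $w\cdot n=f$ and $|w+v|_1\le d$. Since $|w|_1\le2d-1$, Assumption~\ref{as:res} shows that $w$ does not depend on $v$. Choosing the signs of $v$ to agree with those of $w$ yields $|w|_1+d-1\le d$. Thus $f=n_i$ for some firm $i$. As $f$ does not occur in the earlier lists, $d_i\ge d$. By Lemma~\ref{lem:listen}(ii), the sequence $(p_1,\dots,p_{d-1},i)$ is a shortest path.\qedwhite
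\end{proof}

The \emph{profit-feedback strategy} uses the tuning, the integer $r$, a price $x_0^*$, set points $\rho_i^{\rm ref}$, and constants $\gamma_1,\dots,\gamma_r,L,T$. It proceeds as follows.
\begin{enumerate}
\item Stay silent for $\lceil T/h\rceil$ periods.
\item Compute $\cL_1,\dots,\cL_r$ from one more silent period. For each last entry $n_i$, keep the lexicographically first tuple that ends in it, and let $\Omega_i$ be its sum. This fixes the paths $p^i$.
\item In stages $\ell=1,\dots,L$, run two-period cycles. Measure $\rho_i$ in the silent period, and then use \eqref{theta} with $\sgn(W_{p^i})=1$ and
\[
b_i=-\sgn\Bigl(\rho_i-\frac\ell L\rho_i^{\rm ref}\Bigr).
\]
Each stage lasts $\lceil T/h\rceil$ cycles, except the last, which never ends.
\end{enumerate}

We can now state the main result of the paper.

\begin{theorem}\label{thm:profit}
In the network oligopoly, let $x^*\in\cP$ have depth at most $r$, and let Assumption~\ref{as:res} hold. Let $u(0)$ range over any compact set. Then there are positive constants $\gamma_1,\dots,\gamma_r,L,T,\eta^*,c,C$ such that, for every tuning with $\eta\le\eta^*$, the profit-feedback strategy with $\rho_i^{\rm ref}=\Gamma_i\nabla_iJ_i(x^*)$ achieves \eqref{conv}.
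\end{theorem}
\begin{proof}
By \eqref{derivs}, the diagonal dominance condition (b) holds everywhere for every firm. Hence there is a unique profile $x^0$ with $x_0^0=x_0^*$ at which all oblivious firms best respond. Its markups $\mu=x^0-m$ satisfy $\mu_0>0$ and
\[
2q_i\mu_i=s_i(m)+\sum_{j\ne i}G_{ij}\mu_j,\qquad s_i(x^0)=q_i\mu_i,\qquad i\in[N].
\]
If the smallest markup belongs to a firm $i\in[N]$, then $2q_i\mu_i>q_i\mu_i$, so it is positive. Thus $x^0\in\cP$, and the segment from $x^0$ to $x^*$ lies in $\cP$.

Let $K$ be the set of profiles with $y_0=x_0^*$ within distance $R$ of this segment, where $R>0$ is so small that $K\subset\cP$. By \eqref{derivs}, all path gains are positive on $K$. Take the gains $\gamma_d$ from Lemma~\ref{lem:cycle} for this set. Choose an integer $L\ge\max\{1,2\|x^*-x^0\|/R\}$, and put $x^\ell=x^0+\frac\ell L(x^*-x^0)$. The gradients are affine, so $\nabla_iJ_i(x^\ell)=\frac\ell L\nabla_iJ_i(x^*)$ for $i\in[N]$. In particular, each $x^\ell$ has depth at most $r$.

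During the initial silence, the derivation of \eqref{outsider} applies to every oblivious firm, with $\bar x=x^0$, on a cube centered at $x^0$ that contains all initial states. For large $T$ and small $\eta$, the state is therefore within $R/2$ of $x^0$ at the start and at the end of step~2. By Lemma~\ref{lem:find}, that step returns the correct frequencies.

Consider a cycle of stage $\ell$ that starts with $e=y-x^\ell$ and $\|e\|\le R$. Then $y\in K$, and \eqref{ratio} gives
\[
\rho_i-\frac\ell L\rho_i^{\rm ref}=\Gamma_i\Bigl(2q_ie_i-\sum_{j\ne i}G_{ij}e_j\Bigr)+\cO(\eta).
\]
The sum is at most $q_i\|e\|$ in absolute value. Hence there is $C_1$ such that $b_i=-\sgn e_i$ whenever $|e_i|>\frac12\|e\|+C_1\eta$, and \eqref{contract} holds.

Enlarge $T$ so that $\exp(-cT)\le\frac12$, and require $C\eta\le R/2$. A stage $\ell<L$ that starts within $R$ of $x^\ell$ then stays within $R$ at the ends of its cycles and finishes within $R/2$. The next stage thus starts within $R$ of $x^{\ell+1}$. By induction, the last stage starts within $R$ of $x^*$. Its starting time, and the trajectory up to that time, are bounded independently of the tuning. Iterating \eqref{contract} in the last stage gives \eqref{conv}, as in Theorem~\ref{thm:general}.\qedwhite
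\end{proof}

The set points play the role of the reference cost $J^{\rm ref}$ in \cite{TKP}. For fixed $x_0^*$, they are affine coordinates on the profiles of depth at most $r$. A deceiver aiming at one particular profile must know the corresponding values. Otherwise, the market enters the strategy only through the choice of its constants.

Combining the three theorems gives the characterization of attainability.

\begin{corollary}\label{cor:main}
Let $x^*$ have depth $r$, and let Assumption~\ref{as:res} hold. Suppose either that the game is a network oligopoly and $x^*\in\cP$, or that Assumption~\ref{as:game} holds and $(x_0^*,u(0))\in\cX$. Then
\[
x^*\text{ is attainable}\quad\Longleftrightarrow\quad a(a\omega)^{r-1}\to0 .
\]
In that case amplitude $C\beta_r$ suffices. If $\nabla_iJ_i(x^*)\ne0$ for some $i\in[N]$, then any signals that attain $x^*$ eventually have amplitude at least $c\beta_r$.
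\end{corollary}
\begin{proof}
If $\beta_r\to0$, apply Theorem~\ref{thm:profit} or Theorem~\ref{thm:general}. Conversely, suppose that $x^*$ is attained with amplitudes $B$. Necessarily $B\to0$. If $\nabla_iJ_i(x^*)=0$ for all $i\in[N]$, then $\beta_r=a\to0$. Otherwise, pick $i$ with $d_i=r$ and $\nabla_iJ_i(x^*)\ne0$. Theorem~\ref{thm:limit} gives $|\nabla_iJ_i(x^*)|\le o(1)+CB/\beta_r$. Hence eventually $B\ge c\beta_r$, and $\beta_r\to0$.\qedwhite
\end{proof}

For $a=\omega^{-\alpha}$ with $0<\alpha<1$, we have $\beta_d=\omega^{d(1-\alpha)-1}$. If Assumption~\ref{as:res} holds with $r=\max_id_i$, the attainable part of $\cP$ is therefore exactly
\[
\Bigl\{x\in\cP:\ \text{every firm with }d_i\ge\frac1{1-\alpha}\text{ is best responding}\Bigr\}.
\]
For $\alpha$ close to $1$, this is all of $\cP$.

\subsection{Intuition Behind Relayed Deception}
An oblivious player multiplies its cost by a sinusoid, so it acts as a frequency mixer. Consider a path $0\to1\to2$, and let the deceiver add $\theta\sin((\omega_1+\omega_2)t)$ to its action. To first order, this adds
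\[
-\frac{k_1\theta}{a_1}\nabla_0J_1\,\bigl[\cos(\omega_2t)-\cos((2\omega_1+\omega_2)t)\bigr]
\]
to $\dot u_1$. After integration, the action of player $1$ contains $\delta\,a_2\sin(\omega_2t)$, where
\begin{equation}\label{effective}
\delta=-\frac{k_1\theta\,\nabla_0J_1}{a_1a_2\omega_2}.
\end{equation}
This is the signal that player $1$ would inject if it were deceiving player $2$ in the sense of \cite{TJCKP,TKP}. The denominator has order $a^2\omega=\beta_2$, and each further relay attenuates the signal by another factor of order $\epsilon$. A smaller probing amplitude forces each player to use a larger demodulation gain, which makes it a better relay.

\begin{remark}
Distinct frequencies alone do not give the amplitude law. Take the oligopoly on the line $3-0-1-2$ with $n_i=i$, so that $\psi_{(1,2)}=\frac14\sin3\tau-\frac34\sin\tau$. Suppose that $x^*\in\cP$ of depth $2$ is attained with amplitude $B$. Average \eqref{period} over many periods for firms $1$ and $3$. The means of $\int\xi\sin\tau\,d\tau$ and $\int\xi\sin3\tau\,d\tau$ must then be $\cO(a)+o(B)$. The same average for firm $2$ gives $\beta_2=\cO(a)+o(B)$. Since $a=\epsilon\beta_2$, it follows that $B/\beta_2\to\infty$.
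\end{remark}

\begin{remark}
Washout filters with fixed cutoffs do not stop the relays. Replace $J_i$ in \eqref{nes} by $J_i-\zeta_i$, where $\dot\zeta_i=\varpi_i(J_i-\zeta_i)$, the cutoff $\varpi_i>0$ is fixed, and $\zeta_i(0)$ lies in a bounded set. Then $\zeta_i$ is bounded as long as $x$ is, and it varies by $\cO(h)$ in a period. Freezing it changes the increments by $\cO(\epsilon h)$, which the first line of \eqref{period} absorbs. Hence Lemma~\ref{lem:period} and Theorems~\ref{thm:limit} and~\ref{thm:general} remain valid. We do not claim Theorem~\ref{thm:profit} for this variant.
\end{remark}

\begin{remark}
Synchronized updates do stop the relays. Suppose that every oblivious player holds $u_i$ constant during each common period and applies the accumulated update at its end. For $d_i\ge2$, the increment is then $-hk_i[\nabla_iJ_i(y)+\cO(a)]$, whatever the deceiver does during that period.
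\end{remark}

\section{Numerical Example}
Consider three firms on the line $0-1-2$, with $G_{01}=G_{12}=1$, $m_i=0$ and $S_i=30$. The Nash equilibrium is $(25,20,25)$, with profits $(625,800,625)$. The target $x^*=(25,25,45)$ lies in $\cP$ and has profits $(750,1250,450)$. At $x^*$, firm $1$ is best responding, while $\nabla_2J_2(x^*)=35$. The target thus has depth $2$. The deceiver gains $20\%$ at an unchanged mean price, and the only firm misled is one with which it does not compete. Since $\nabla_0J_2\equiv0$, no gain $\delta$ of firm $0$ makes $x^*$ an equilibrium of the averaged dynamics in \cite{TJCKP,TKP}.

Holding firm $2$ at $45$ requires $\nabla_2J_2+\delta\nabla_1J_2=35-45\delta=0$, so the relayed gain must be $\delta=7/9$. Take $a_1=0.05$, $k_1=0.22$, $\omega_1=6115$, $a_2=0.03$ and $\omega_2=4089$, which are values used for two of the firms in \cite{TKP}. Then \eqref{effective} gives
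\[
\theta=\frac79\cdot\frac{0.05\cdot0.03\cdot4089}{0.22\cdot25}\approx0.87
\]
at frequency $10204$. This is about $3.5\%$ of the deceiver's price. The figure is a leading-order evaluation of \eqref{effective} and has not been checked by simulation.

\section{Conclusion}
We have shown that sinusoidal Nash seeking players pass deception on to their neighbors. Under the stated nonresonance and nondegeneracy conditions, deceiving a player at distance $d$ takes an oscillation of order exactly $a(a\omega)^{d-1}$, provided this quantity is small. In a network oligopoly, this determines which profiles with positive markups and sales one firm can attain, and feedback from its own profit is enough to attain them. The analysis assumes in-phase probing and noise-free measurements, and the spectral lines in \eqref{ratio} are as small as $\epsilon^{r+1}$. It remains open how measurement noise shortens the radius, and which profiles are attainable under resonant frequencies.

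\end{document}
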